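# Undecidability of the class of bivariate distribution functions of stationary associated sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which bivariate distribution functions can be that of $(X_1,X_{k+1})$, with $k$ fixed, for a strictly stationary associated sequence. Equal margins and association of the pair are necessary, but we show that they are not sufficient. The main result is that no algorithm answers the question, even for smooth compactly supported densities specified by a finite matrix of rational weights (of arbitrary order, zero weights being allowed). This remains true if the covariances $\mathrm{Cov}(X_1,X_n)$ are required to decrease geometrically, or to satisfy any weaker condition. It follows that the number of consecutive variables needed to rule out a matrix is not bounded by any computable function of its order.

## 1 Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence with marginal distribution function $G$, and let $F_k$ be the distribution function of $(X_1,X_{k+1})$. Under suitable dependence conditions the empirical process has a Gaussian limit with covariance

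$$\Gamma(x,y)=G(x\wedge y)-G(x)G(y)+\sum_{k=1}^\infty\big[F_k(x,y)+F_k(y,x)-2G(x)G(y)\big].\tag{1}$$

One such condition is based on association, a notion due to Esary, Proschan, Walkup [5]. A family of variables is associated if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Yu [15] obtained the limit (1) for associated sequences whose covariances decrease fast enough.

This led to the estimation of $F_k$ under association. Henriques, Oliveira [9] studied the empirical estimator, and Azevedo, Oliveira [1] a kernel estimator. Garg, Dewan [7] later weakened the covariance condition of [9] by means of an inequality of Demichev [4]. These articles start from the sequence and do not ask what the parameter space is, that is, which functions $F_k$ can occur.

Without association the answer is immediate, as every bivariate law with equal margins generates a stationary Markov chain. With association, the pair must itself be associated. If its second coordinate is stochastically increasing in the first, the Markov chain is associated (see Barlow, Proschan [2]). We know of no earlier study of the gap between these two conditions.

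The closest results concern stationary fields on $\mathbb Z^d$, $d\ge2$, with no association requirement. There the extension of a given marginal is tied to undecidable tiling problems, see Pivato [11] and Goldstein, Kuna, Lebowitz, Speer [8].

We prove that association makes the extension problem undecidable already for sequences, and for the law of a single pair. From any finite set of square tiles we compute a rational matrix, which defines a smooth distribution function $F$. If the tiles tile the plane, then $F=F_k$ for a stationary associated sequence with geometrically decreasing covariances. If they do not, no stationary associated sequence has $F_k=F$.

## 2 Definitions and assumptions

Fix $k\ge1$. Given a bivariate distribution function $F$, consider the following assumptions.

**(A1)** The sequence $X_n$, $n\ge1$, is strictly stationary and associated, and $X_1$ has a bounded density;

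**(A2)** $(X_1,X_{k+1})$ has distribution function $F$;

**(A3)** The variables are square integrable and $\mathrm{Cov}(X_1,X_n)=O(\rho^n)$ for some $\rho\in(0,1)$.

Let $\mathcal L$ be the class of those $F$ for which some sequence satisfies **(A1)** and **(A2)**. Let $\mathcal L_0$ be the class for which some sequence satisfies all three assumptions. Note that **(A3)** implies the condition $\sum_n n\,\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$ of [1], so the class defined by that condition lies between $\mathcal L_0$ and $\mathcal L$.

To speak of algorithms we need distribution functions with a finite description. Fix a $C^\infty$ density $u$ with compact support in $(0,1)$. By a *matrix* we mean a probability law $\Pi=(p_{rs})$ on $\{1,\dots,N\}^2$, and we call $N$ its order. Let $F_\Pi$ be the distribution function with density

$$\sum_{r,s=1}^N p_{rs}\,u(x-r)\,u(y-s).$$

It has bounded derivatives of all orders, hence the smoothness required of $F$ in [1]. An *extension* of $\Pi$ is a strictly stationary associated sequence $X_i$, $i\in\mathbb Z$, such that $(X_0,X_1)$ has law $\Pi$.

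We recall from [5] that independent variables are associated, and that association is preserved by nondecreasing functions and by unions of independent families. It is also enough to check the definition on indicators of increasing events, for which

$$\mathrm{Cov}(\mathbb I_A,\mathbb I_B)=\mathrm P(A\cap B)\,\mathrm P(A^c\cap B^c)-\mathrm P(A\setminus B)\,\mathrm P(B\setminus A).\tag{2}$$

Words and sequences over a finite ordered set are compared coordinatewise. For laws of such sequences, $\mu\preceq\mu'$ means that $\mu(A)\le\mu'(A)$ for every increasing event $A$ depending on finitely many coordinates. By Strassen's Theorem [13], this holds if and only if there is a coupling $X\le X'$ of $\mu$ and $\mu'$.

Given $c\ge1$, let $\mathbb K$ be the group $(\mathbb Z/c\mathbb Z)^4$. Its elements are *tiles*, and their four coordinates are the colours up, down, left and right. A set $T\subset\mathbb K$ *tiles the plane* if there are $t_j^l\in T$, $j,l\in\mathbb Z$, such that

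$$\mathrm{right}(t_j^l)=\mathrm{left}(t_{j+1}^l),\qquad \mathrm{up}(t_j^l)=\mathrm{down}(t_j^{l+1}).$$

By compactness it suffices to find such tiles for $l\ge0$. Berger [3] proved that no algorithm decides, given $c$ and $T$, whether $T$ tiles the plane.

Section 3 reduces the problem to extensions of matrices. Section 4 expresses tilings through four stationary laws that increase along $\{0,1\}^2$. Behind this lies the fact, studied by Fill, Machida [6], that laws which are stochastically ordered along a square need not admit a simultaneous monotone coupling. That section also uses the one-time pad (see Shannon [12]). Section 5 places the four laws inside a single associated sequence, whose association is checked by a conditioning argument as in Jogdeo [10].

## 3 Extensions of finite length

We first remove the lag and the smoothing. We then describe the matrices having an extension by a sequence of finite tests.

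**Lemma 3.1** *We have $F_\Pi\in\mathcal L$ if and only if $\Pi$ has an extension. If it has one with geometrically decreasing covariances, then $F_\Pi\in\mathcal L_0$.*

**Proof :** If **(A1)** and **(A2)** hold with $F=F_\Pi$, the integer parts of $X_{1+ki}$, $i\ge0$, are stationary and associated, and consecutive ones have law $\Pi$. The two-sided version of this sequence is an extension.

Conversely, take independent copies $X^{(0)},\dots,X^{(k-1)}$ of an extension, and further independent variables $U_n$ with density $u$. Put $X_{ki+r}=X_i^{(r)}+U_{ki+r}$ for $0\le r<k$. This sequence is associated and satisfies **(A2)**. It is stationary, since a unit shift permutes the copies and shifts one of them. Its covariances at nonzero lags are those of the extension at multiples of $k$, and vanish otherwise. ■

Say that $\Pi$ *passes test $n$*, where $n\ge2$, if there is an associated vector $(X_1,\dots,X_n)$ such that $(X_1,X_2)$ has law $\Pi$ and $(X_1,\dots,X_{n-1})$ has the same law as $(X_2,\dots,X_n)$. Test 2 says that $\Pi$ is associated and has equal margins.

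**Theorem 3.2** *A matrix has an extension if and only if it passes every test. There is an algorithm which, given a rational matrix and $n$, decides whether it passes test $n$.*

**Proof :** Necessity is clear. On a finite product of finite ordered sets, association is a finite system of nonstrict polynomial inequalities in the point masses, so it is preserved by limits. If every test is passed, choose a subsequence of the test vectors along which the law of the first $l$ coordinates converges for each $l$. The limits define a stationary associated sequence, and hence an extension.

For rational $\Pi$, test $n$ asks for a real solution of a finite system of polynomial equations and inequalities with rational coefficients. This is decidable by Tarski [14]. ■

For symmetric matrices test 2 is enough: if $(X,Y)$ is exchangeable and associated, then $\dots,X,Y,X,Y,\dots$ is an extension. In general it is not.

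**Example 3.3** Let $p_{11}=p_{23}=p_{34}=p_{45}=p_{52}=1/8$ and $p_{66}=3/8$. The margins are equal. If $A,B$ are increasing and neither is empty or the whole space, both contain $(6,6)$ and neither contains $(1,1)$. So the first product in (2) is at least $3/64$. The chain $(2,3)\le(3,4)\le(4,5)$ meets at most one of $A\setminus B$ and $B\setminus A$, so the second product is at most $3/64$. Thus $\Pi$ is associated.

However, in an extension $X_1$ would determine $X_3$, and we would have

$$\mathrm P(X_1\ge4,\,X_3\ge4)=\tfrac{24}{64}<\tfrac{25}{64}=\mathrm P(X_1\ge4)\,\mathrm P(X_3\ge4).$$

Hence $F_\Pi\notin\mathcal L$.

## 4 Stochastic domination and tilings

Call the elements of $\{00,01,10,11\}$ *types*, and order them coordinatewise. An *edge* is a pair $z<z'$ differing in one coordinate. We encode rows of tiles so that going once around the four edges leads from a row to the row above it. The frequencies of the tiles in a tiling are not known in advance, so the encoding must also hide them from the laws of consecutive pairs.

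**Theorem 4.1** *From a set of tiles $T$ one can compute a finite totally ordered set $\Sigma$, a partition of it into four sets $\Sigma_z$, and rational laws $\lambda_z$ on $\Sigma_z^2$ with equal margins, for which the following holds. Say that a word or sequence has type $z$ if its entries lie in $\Sigma_z$ and all its consecutive pairs have positive $\lambda_z$-mass.*

*(a) If $T$ tiles the plane, there are stationary laws $\mu_z$ on $\Sigma_z^{\mathbb Z}$, with consecutive pairs of law $\lambda_z$, such that $\mu_z\preceq\mu_{z'}$ whenever $z\le z'$.*

*(b) Suppose that for every $m\ge0$ there are nonempty sets $K_{z,m}$ of words of type $z$ and length $2m+1$ such that, for each edge $z<z'$, every word of $K_{z,m}$ lies below a word of $K_{z',m}$ and every word of $K_{z',m}$ lies above a word of $K_{z,m}$. Then $T$ tiles the plane.*

**Proof :** Let $\mathcal A$ be the disjoint union of four copies of $\mathbb K^5$, one for each type, and call its elements *letters*. Write letters of type 00 as $x=(x_0,x_2,x_3,x_4,x_5)$, and the others as $y=(y_0,y_1,y_2,y_3,y_5)$. Order the letters along the edges as follows.

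- For $00<01$, put $x\le y$ when $x_0=y_0$, $x_5=y_5$, both $y_2-x_2$ and $y_3-x_3$ belong to $T$, and $\mathrm{right}(y_2-x_2)=\mathrm{left}(y_3-x_3)$.
- For $00<10$, put $x\le y$ when $\mathrm{down}(x_0)=\mathrm{up}(y_0)$ and $\mathrm{down}(x_5)=\mathrm{up}(y_5)$.
- For $01<11$ and $10<11$, put $y\le y'$ when the five entries agree.

The reflexive and transitive closure is a partial order. Its only new comparisons between distinct letters are between types 00 and 11.

Number the letters $\alpha_1,\dots,\alpha_q$ so that $\alpha_r\le\alpha_s$ implies $r\le s$. Put $\Sigma=\{1,\dots,q\}\times\mathcal A$, partitioned according to the type of the letter. Order its elements $(r,\alpha_s)$ by the lexicographic order of $\big(r,\mathbb I_{\{\alpha_r\le\alpha_s\}},s\big)$. Then, for letters $\beta,\beta'$,

$$\beta\le\beta'\iff (r,\beta)\le(r,\beta')\ \text{ for all } r.\tag{3}$$

The direct implication is clear. For the converse take the $r$ with $\alpha_r=\beta$.

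To *spell* a sequence of letters is to replace each letter $\beta$ by the block $(1,\beta),\dots,(q,\beta)$. The *$z$-code* of a pair $\xi,\zeta\in\mathbb K^{\mathbb Z}$ is the sequence of letters of type $z$ whose $j$th term is

$$(\zeta_j,\xi_{j+2},\xi_{j+3},\xi_{j+4},\xi_{j+5})\ \text{ if } z=00,\qquad(\zeta_j,\zeta_{j+1},\zeta_{j+2},\zeta_{j+3},\xi_{j+5})\ \text{ otherwise}.$$

Let $t$ be any stationary random sequence in $\mathbb K$. Let $\xi$ have independent uniform entries, independent of $t$, and put $\zeta=\xi+t$. Spell the $z$-code of $(\xi,\zeta)$ and shift the result by an independent uniform element of $\{0,\dots,q-1\}$. This gives a stationary law $\mu_z$.

Two consecutive letters of a code involve seven consecutive indices $i$, and for each of them exactly one of $\xi_i,\zeta_i$. Conditionally on $t$, these seven variables are independent and uniform. So the law $\lambda_z$ of a consecutive pair under $\mu_z$ does not depend on the law of $t$. It is rational, and is computed by taking $t=0$.

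The pairs charged by $\lambda_z$ are $\big((r,\beta),(r+1,\beta)\big)$, and those $\big((q,\beta),(1,\beta')\big)$ in which $\beta,\beta'$ agree on the three entries shared by consecutive letters of a code. Therefore the doubly infinite sequences of type $z$ are exactly the shifts of spellings of $z$-codes.

We now prove (a). The tilings form a nonempty compact set invariant under translations. Averaging over large squares and passing to a limit gives an invariant law on it. Let $t^0,t^1$ be two successive rows under this law. They are stationary and identically distributed. Define the $\mu_z$ using $t=t^0$.

For the edges $00<01$, $01<11$ and $10<11$, the two codes of $(\xi,\xi+t^0)$ are ordered letter by letter. For the remaining edge, let $\xi^*$ be obtained from $\xi$ by exchanging the colours up and down. It has the same law as $\xi$, and the 00-code of $(\xi,\xi+t^1)$ lies below the 10-code of $(\xi^*,\xi^*+t^0)$. Using the same random shift on both sides, (3) gives a monotone coupling along each edge. This proves (a).

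To prove (b), index the words by $-m,\dots,m$. Starting in $K_{00,m}$ we can choose words

$$w_0\le w_1\le w_2\ge w_3\ge w_4\le w_5\le\cdots$$

whose types run periodically through $00,01,11,10$. Letting $m\to\infty$, a diagonal argument gives doubly infinite sequences $w_l$ with the same types and inequalities.

In two comparable sequences the counters $r$ coincide, since the upper one must equal $q$ whenever the lower one does. After a common shift, each $w_l$ is thus the spelling of the code of a pair $(\xi^l,\zeta^l)$. By (3), the codes satisfy the same inequalities.

The first rule of the order shows that $w_{4l}$ and $w_{4l+1}$ come from the same pair. It then shows that $t^l=\zeta^{4l}-\xi^{4l}$ is a row of tiles of $T$ with matching left and right colours. By the third rule, $w_{4l+3}$ also comes from this pair. Applying the second rule to $w_{4l+4}\le w_{4l+3}$ and subtracting, we get $\mathrm{down}(t_j^{l+1})=\mathrm{up}(t_j^l)$ for all $j$. So $T$ tiles the plane. ■

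## 5 Undecidability

We now turn the four laws into a single matrix. A sequence of independent bits will mark out finite intervals, each carrying a piece of one of the four processes. The difficulty is in the converse, since an arbitrary extension might use only short intervals, and these would say nothing about tiling the plane. We will see that association forbids this. The proof is split into five lemmas.

**Theorem 5.1** *Let $k\ge1$. From a set of tiles $T$ one can compute a rational matrix $\Pi_T$ such that $F_{\Pi_T}\in\mathcal L_0$ if $T$ tiles the plane, and $F_{\Pi_T}\notin\mathcal L$ otherwise. Consequently, for any class $\mathcal C$ with $\mathcal L_0\subset\mathcal C\subset\mathcal L$, no algorithm decides, given a rational matrix $\Pi$, whether $F_\Pi\in\mathcal C$.*

Take $\Sigma_z$ and $\lambda_z$ from Theorem 4.1. Let $\mu_z$ be any stationary laws with consecutive pairs of law $\lambda_z$, for instance Markov chains. Add to $\Sigma$ a least element $\bot$ and a greatest element $\top$, and put

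$$\bar\mu_z=\tfrac14\delta_\bot+\tfrac12\mu_z+\tfrac14\delta_\top,$$

where the point masses sit on the two constant sequences. Let $V_i$, $i\in\mathbb Z$, be fair bits. For each $a\in\mathbb Z$ and each type $z$, let $C^{a,z}$ be a sequence with law $\bar\mu_z$. All these objects are independent. We write $V_{[a,b]}$ for the word $V_a\cdots V_b$.

A *cluster* is a maximal subset of $\{i:V_i=1\}$ whose successive elements differ by at most 2. Almost surely all clusters are finite. The *span* of a cluster is the smallest interval containing it. There are three kinds of clusters.

- A cluster is *light* if it contains no two adjacent sites.
- It is *heavy* if it contains adjacent sites $b-1,b$, where $b-1$ is not its first site.
- Otherwise it is *regular*. It then has the form $\{a-1,a,a+2,\dots,a+2m\}$ with $m\ge0$. We call $a$ its *anchor* and $z=V_{[a-5,a-4]}$ its *type*.

Put $Y_i=\top$ on the spans of heavy clusters. For a regular cluster as above, put $Y_i=C_i^{a,z}$ for $a\le i\le a+2m$. Put $Y_i=\bot$ at all other sites. Finally let

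$$X_i=\big(V_i,\ Y_i,\ V_{[i-5,i+5]}\big).\tag{4}$$

We order the possible values lexicographically and identify them with $1,\dots,N$. Then $X_i$ is a nondecreasing function of $(V,Y)$. In the other direction,

$$X_i\le X_i'\ \text{ implies }\ V_i\le V_i',\ \text{ and also }\ Y_i\le Y_i'\ \text{ if } V_i=V_i'.\tag{5}$$

We call the stationary sequence (4) the *reference sequence*, and define $\Pi_T$ as the law of its pair $(X_0,X_1)$.

**Lemma 5.2** *The matrix $\Pi_T$ does not depend on the choice of the $\mu_z$. It is rational and computable from $T$. The reference sequence has geometrically decreasing covariances.*

**Proof :** Distinct spans are separated by at least two zeros, so at most one meets $\{0,1\}$. Given $V$, the law of $(Y_0,Y_1)$ is an explicit rational law. It is determined by $V_{[-5,6]}$, by the kind of that cluster and, if the cluster is regular of type $z$, by $\lambda_z$.

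Fix a value of $V_{[-5,6]}$. The probability that it occurs and that the cluster is light, or regular of a given type, is a sum of cylinder probabilities over the two ends of the cluster. Outside a fixed bounded interval, moving an end two steps outwards divides the probability by 4. So the sum reduces to finitely many explicit geometric series. The heavy case follows by subtraction.

Let $E_R$ be the event that each of $V_{[-R,-1]}$ and $V_{[1,R]}$ contains two consecutive zeros. Then $\mathrm P(E_R^c)\le2(3/4)^{\lfloor R/2\rfloor}$. Moreover, $X_0\mathbb I_{E_R}$ depends only on the $V_a$ and $C^{a,z}$ with $|a|\le R+5$, so it is independent of its translate by $n>2R+10$. As the variables are bounded, $\mathrm{Cov}(X_0,X_n)=O(\mathrm P(E_R^c))$. Take $R=\lfloor n/3\rfloor$. ■

**Lemma 5.3** *If $\mu_z\preceq\mu_{z'}$ whenever $z\le z'$, the reference sequence is associated.*

**Proof :** Each $\bar\mu_z$ is associated. Indeed, for nontrivial increasing events the first product in (2) is at least $1/16$. The second is at most $1/16$, because its factors add up to at most $1/2$. Given $V$, each $X_i$ is a nondecreasing function of the independent sequences $C^{a,z}$. So $X$ is conditionally associated.

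Let $v\le v'$ be configurations with finite clusters. Each cluster of $v$ is contained in a cluster of $v'$. If the former is heavy, so is the latter. If the former is regular of type $z$, the latter is either heavy, or regular with the same anchor and a type $z'\ge z$. Since $\bar\mu_z\preceq\bar\mu_{z'}$, we may couple the sequences used at each such anchor monotonically, and independently for different anchors. This gives $Y\le Y'$, and hence $X\le X'$.

Now let $f,g$ be nondecreasing functions of finitely many $X_i$. By the coupling, $\mathrm E(f\mid V)$ and $\mathrm E(g\mid V)$ are nondecreasing on the set of configurations with finite clusters. That set has probability one and is invariant under changes of finitely many bits. So $\mathrm E(f\mid V_{[-n,n]})$ and $\mathrm E(g\mid V_{[-n,n]})$ are nondecreasing functions of independent bits, and have nonnegative covariance. Letting $n\to\infty$, we find that both terms in

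$$\mathrm{Cov}(f,g)=\mathrm E\,\mathrm{Cov}(f,g\mid V)+\mathrm{Cov}\big(\mathrm E(f\mid V),\mathrm E(g\mid V)\big)$$

are nonnegative. ■

For the converse we need to extract stochastic domination from association alone.

**Lemma 5.4** *Let $X$ be an associated sequence with finitely many values, and let $V_i\in\{0,1\}$ be a nondecreasing function of $X_i$. Suppose that, for a finite set $I$, the $V_i$, $i\in I$, are independent fair bits. If $v\le v'$ in $\{0,1\}^I$, the laws of $X$ given $V_I=v$ and given $V_I=v'$ have a coupling $X\le X'$.*

**Proof :** We may suppose that $v$ and $v'$ differ at a single site $j$. Put $J=I\setminus\{j\}$. If $A$ is an increasing event depending on finitely many coordinates, then so is

$$A^*=\{V_J\ge v_J,\ V_J\ne v_J\}\cup\big(\{V_J=v_J\}\cap A\big).$$

As $V_j$ is independent of $V_J$,

$$0\le\mathrm{Cov}(\mathbb I_{A^*},V_j)=2^{-|J|-2}\big[\mathrm P(A\mid V_I=v')-\mathrm P(A\mid V_I=v)\big].$$

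Strassen's Theorem gives the coupling. ■

For the next two lemmas, $X$ is an *arbitrary* extension of $\Pi_T$, and $V_i,Y_i$ are the first two components of $X_i$. Any relation between two consecutive terms that holds almost surely for the reference sequence also holds for $X$.

In particular, the third component of $X_i$ has $V_i$ as its central entry and is shifted by one place at each step. So it equals $V_{[i-5,i+5]}$. Hence $(V_{[-5,6]},Y_0,Y_1)$ has the same law as in the reference sequence, and Lemma 5.4 applies to every $I\subset[-5,6]$.

Call *run* a maximal interval on which $Y_i\in\Sigma$. The following are relations between consecutive terms, so they hold almost surely.

- Inside a run the bits alternate, and the $Y_i$ form a word of a single type $z$.
- If $a$ is the first site of a run of type $z$, then $V_{[a-5,a]}=z0011$.
- If $b$ is the last site of a run, then $V_{[b,b+2]}=100$.

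A finite run therefore has the form $[a,a+2m]$ and carries the bits $1010\cdots1$.

Runs that are infinite on exactly one side do not occur. Indeed, for a given side, the events that such a run has its endpoint at $i$ are disjoint and equally likely. A doubly infinite run makes all of $V$ alternate. So all runs are finite on any event that prescribes two equal consecutive bits.

**Lemma 5.5** *For every type $z$ and every $m\ge0$, the probability $f_{z,m}$ that $[0,2m]$ is a run of type $z$ equals $2^{-9}4^{-m}$.*

**Proof :** Let $\mathcal W=\{10000,10001,10010,10011,10100\}$. In the reference sequence, fix the bits at negative sites and let $V_{[0,4]}$ vary in $\mathcal W$. The cluster of 0 changes at most by the addition of the site 2. This affects neither its kind nor, when it is regular, its anchor and type. So the law of $Y_0$ given $V_{[0,4]}=v$ is the same for all $v\in\mathcal W$, and this is then true for $X$ as well.

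Use Lemma 5.4 to couple $X\le X'$, conditioned on $V_{[0,4]}=10000$ and on $V'_{[0,4]}=v\in\mathcal W$ respectively. By (5), $Y_0\le Y_0'$. These variables have the same law, so $Y_0=Y_0'$ almost surely.

When this common value lies in $\Sigma$, let $a$ and $a'$ be the first sites of the runs containing 0. Both are even. If $a'<a$, then $V_{a-1}=1$ and $V'_{a-1}=0$. If $a<a'$, then $V_{a'-2}=1$ and $V'_{a'-2}=0$. Both cases contradict $V\le V'$, so $a=a'$. It follows that

$$g_{z,m}=\mathrm P\big(Y_0\in\Sigma_z,\ \text{the run of 0 starts at }-2m\ \big|\ V_{[0,4]}=v\big)$$

does not depend on $v\in\mathcal W$.

A run containing 0 ends at 0 exactly when $V_{[0,2]}=100$, and ends at 2 exactly when $V_{[0,4]}=10100$. By stationarity,

$$f_{z,m}=\frac{g_{z,m}}8,\qquad f_{z,m+1}=\frac{g_{z,m}}{32}.$$

Finally, $f_{z,0}=\mathrm P(V_{[-5,2]}=z001100,\ Y_0\in\Sigma)$ has its reference value $2^{-8}\cdot\frac12$. ■

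Thus every extension contains arbitrarily long runs. It remains to compare runs of different types.

**Lemma 5.6** *Let $K_{z,m}$ be the set of words $w$ such that, with positive probability, $[0,2m]$ is a run of type $z$ and $Y_{[0,2m]}=w$. These sets satisfy the hypothesis of Theorem 4.1(b).*

**Proof :** They consist of words of type $z$, and are nonempty by Lemma 5.5. Given an edge $z<z'$, couple $X\le X'$, conditioned on $V_{[-5,0]}=z0011$ and on $V'_{[-5,0]}=z'0011$ respectively.

In the reference sequence, under either condition, the cluster of 0 starts at $-1$. Whether it is regular or heavy depends only on the bits at positive sites. So the conditional probabilities of $Y_0=\bot$ and of $Y_0=\top$ do not depend on the type, and the same is true for $X$. Since $Y_0\le Y_0'$ by (5), the events $\{Y_0\in\Sigma\}$ and $\{Y_0'\in\Sigma\}$ coincide almost surely.

On this event the runs containing 0 are of the form $[0,2M]$ and $[0,2M']$, with types $z$ and $z'$. If $M'<M$, then $V_{2M'+2}=1$ and $V'_{2M'+2}=0$, which is impossible. Hence $M\le M'$. By Lemma 5.5, each of $M$ and $M'$ takes the value $m$ with probability $2^6\cdot2^{-9}4^{-m}$. So $M=M'$ almost surely.

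The two runs then carry the same bits, and (5) gives $Y_{[0,2M]}\le Y'_{[0,2M]}$. On $\{M=m\}$ this is a monotone coupling of two laws whose supports are $K_{z,m}$ and $K_{z',m}$, which proves the lemma. ■

**Proof (of Theorem 5.1) :** The matrix $\Pi_T$ is rational and computable by Lemma 5.2. If $T$ tiles the plane, choose the $\mu_z$ as in Theorem 4.1(a). By Lemmas 5.2 and 5.3, the reference sequence is an extension of $\Pi_T$ with geometrically decreasing covariances. So $F_{\Pi_T}\in\mathcal L_0$ by Lemma 3.1.

Conversely, if $F_{\Pi_T}\in\mathcal L$, then $\Pi_T$ has an extension by Lemma 3.1. Then $T$ tiles the plane by Lemma 5.6 and Theorem 4.1(b).

Hence $F_{\Pi_T}\in\mathcal C$ if and only if $T$ tiles the plane, and Berger's Theorem completes the proof. ■

**Corollary 5.7** *For every computable function $\varphi:\mathbb N\to\{2,3,\dots\}$ there is a rational matrix $\Pi$, of some order $N$, which passes test $\varphi(N)$ although $F_\Pi\notin\mathcal L$.*

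**Proof :** Otherwise, by Lemma 3.1 and Theorem 3.2, running test $\varphi(N)$ would decide whether $F_\Pi\in\mathcal L$. ■

The matrices $\Pi_T$ have zero entries, and their order grows with the number of colours. The proof uses both features. It does not settle the problem for strictly positive matrices, or for matrices of one fixed order.

## References

[1] Azevedo, C., Oliveira, P. E., Bivariate distribution function estimation for associated variables, Preprint.

[2] Barlow, R. E., Proschan, F., Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston, New York, 1975.

[3] Berger, R., The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).

[4] Demichev, V., An optimal estimate for the covariance of indicator functions of associated random variables, Theory Probab. Appl. 58 (2014), 675–683.

[5] Esary, J. D., Proschan, F., Walkup, D. W., Association of random variables, with applications, Ann. Math. Statist. 38 (1967), 1466–1474.

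[6] Fill, J. A., Machida, M., Stochastic monotonicity and realizable monotonicity, Ann. Probab. 29 (2001), 938–978.

[7] Garg, M., Dewan, I., On asymptotic behavior of U-statistics for associated random variables, arXiv:1501.00868 (2015).

[8] Goldstein, S., Kuna, T., Lebowitz, J. L., Speer, E. R., Translation invariant extensions of finite volume measures, J. Stat. Phys. 166 (2017), 765–782.

[9] Henriques, C., Oliveira, P. E., Estimation of a two-dimensional distribution function under association, J. Statist. Plann. Inference 113 (2003), 137–150.

[10] Jogdeo, K., On a probability bound of Marshall and Olkin, Ann. Statist. 6 (1978), 232–234.

[11] Pivato, M., Building a stationary stochastic process from a finite-dimensional marginal, Canad. J. Math. 53 (2001), 382–413.

[12] Shannon, C. E., Communication theory of secrecy systems, Bell System Tech. J. 28 (1949), 656–715.

[13] Strassen, V., The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965), 423–439.

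[14] Tarski, A., A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley, 1951.

[15] Yu, H., A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences, Probab. Theory Related Fields 95 (1993), 357–370.
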